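# Universal Well-Calibrated Classification of Stationary Data and the Price of Independent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider on-line classification in which a set of labels is predicted at each significance level $\delta$. Vovk (2004) constructed an algorithm that, on IID data, errs independently with probability $\delta$ at each trial and has asymptotically the fewest uncertain predictions among well-calibrated algorithms. We determine how far its optimality can be extended to arbitrary stationary data when its guarantee on IID data is kept. We show that: (a) for any $\delta$, one algorithm keeps both properties and, on every stationary process, is asymptotically as good at level $\delta$ as any well-calibrated algorithm with the same guarantee; (b) its frequency of uncertain predictions is the least one compatible with the errors having no greater redundancy than the data, and this can exceed the unconstrained optimum; (c) the unconstrained optimum can be attained for all levels and all stationary processes, with the $n$th error on IID data independent of any $k_n$ earlier ones ($k_n$ non-decreasing), if and only if $k_n=o(n)$.

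**Keywords:** conformal prediction, on-line prediction, stationary processes, entropy rate

## 1. Introduction

A Transductive Confidence Machine (TCM), now usually called a conformal predictor, outputs a set of labels at each significance level $\delta$. On exchangeable data it is *exact*: its errors are independent and each has probability $\delta$. Vovk (2004) proved that exactness costs nothing asymptotically on IID data. His Nearest Neighbours TCM outputs uncertain predictions (those with several labels) as rarely as any well-calibrated predictor. Subject to this, it outputs empty predictions as often as possible.

If the data are merely stationary, the past may help to predict the next label. We would like a predictor that is exact when the data are exchangeable and makes the best use of dependence when they are not. These two aims turn out to conflict, and this paper measures the conflict in two ways.

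- If exactness is kept in full, there is still a best predictor at any chosen level, simultaneously for all stationary processes. We find its frequency of uncertain predictions.
- If unconstrained optimality is required for all stationary processes, exactness must be weakened. The error at trial $n$ can remain independent of any $k_n$ earlier errors when $k_n=o(n)$, and for no other non-decreasing $k_n$.

The conflict arises because an optimal predictor takes its risks when the next label is easy to guess, so that its errors follow a pattern. For an exact predictor this pattern is exponentially unlikely on IID data. It can therefore be typical only for a process that is far enough from IID.

Later optimality results for conformal classification treat other criteria under the IID assumption (Vovk et al., 2016; Sadinle et al., 2019). For time series, approximate validity, and in some cases efficiency, are known under conditions on the dependence or on the scores (Chernozhukov et al., 2018; Barber and Pananjady, 2025; Zhai et al., 2026). Srinivas (2025) and Gui et al. (2026) establish trade-offs of another kind, between adversarial guarantees and performance on IID data.

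The closest work on general ergodic processes is by Uziel and El-Yaniv (2017). Extending Algoet (1994), they minimize one long-run loss subject to a bound on another. That problem is close to ours with a single level and no exactness, and the contribution of this paper lies in the treatment of exactness. We borrow the aggregation of finite-memory experts from this literature (see also Györfi et al., 1999). Tests of independence against ergodic alternatives appear in Ryabko and Astola (2005). The repair of low-order Fourier coefficients by a small admixture is due to Alon et al. (2003); we need a version that works on-line and under an unknown distribution.

## 2. Main Results

The object space $\mathbf X$ is a non-empty Borel space, the label space $\mathbf Y$ is finite with $|\mathbf Y|\ge2$, and $\mathbf Z:=\mathbf X\times\mathbf Y$. At trial $n$ a *region predictor* $\Gamma$ sees the examples $z_i=(x_i,y_i)$, $i<n$, the object $x_n$, and random numbers $\tau_1,\dots,\tau_n$. The random numbers are independent, uniform in $[0,1]$, and independent of the examples. The predictor outputs, measurably, sets $\Gamma_n^\delta\subseteq\mathbf Y$ that shrink as $\delta\in(0,1)$ grows, and then sees $y_n$.

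Let $\mathrm{err}_n^\delta$ be the indicator of $y_n\notin\Gamma_n^\delta$. Let
$$V_n^\delta=(e_n,u_n,v_n)$$
be the fractions of the first $n$ trials with an error, with $|\Gamma_i^\delta|>1$, and with $\Gamma_i^\delta=\emptyset$, respectively. A dagger marks the same quantities for a competitor $\Gamma^\dagger$.

A *process* is a probability distribution $\mu$ on $\mathbf Z^\infty$; "ergodic" always includes "stationary". We call $\Gamma$ *well-calibrated* for $\mu$ and $\delta$ if $\limsup e_n\le\delta$ a.s. We call it *optimal* for $\mu$ and $\delta$ in a class of predictors if
$$\limsup_{n\to\infty}u_n\le\liminf_{n\to\infty}u_n^\dagger\quad\text{a.s.}$$
for each $\Gamma^\dagger$ in the class that is well-calibrated for $\mu$ and $\delta$. The default class consists of all region predictors. Competitors may be tailored to $\mu$.

We call $\Gamma$ *universal* for a family of processes if, for each $\mu$ in the family and each $\delta$:

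- it is well-calibrated and optimal;
- $\liminf v_n\ge\limsup v_n^\dagger$ a.s. for each well-calibrated and optimal $\Gamma^\dagger$.

Theorem 1 of Vovk (2004) says that some predictor is universal for the power distributions $P^\infty$.

A predictor is *$(k_n)$-exact at level $\delta$* if, under every exchangeable process,
$$\mathbb P(\mathrm{err}_n^\delta=1\mid \mathrm{err}_i^\delta,\ i\in A)=\delta$$
for all $n$ and all $A\subseteq\{1,\dots,n-1\}$ with $|A|\le k_n$. It is *exact at level $\delta$* if this holds with $k_n=n$. When no level is mentioned, all levels are meant.

The *redundancy* of a stationary sequence with law $\mu$ and $n$-dimensional marginals $\mu_n$ is
$$I(\mu):=\lim_n \frac1n D(\mu_n\|\mu_1^n)=\sup_n\frac1nD(\mu_n\|\mu_1^n)\in[0,\infty].\tag{1}$$
Here $D$ is the Kullback–Leibler divergence, and the two expressions agree by superadditivity. The redundancy vanishes exactly for power distributions. For a finite-valued sequence $w$ it equals $I(w)=H(w_1)-\bar H(w)$, where $H$ is entropy and $\bar H$ is entropy rate. Logarithms are natural, and $h$ is the binary entropy function.

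We extend stationary sequences, including $(\tau_n)$, to all integer times. A *stationary rule* is a measurable function $g$ producing sets $g(\dots,z_{n-1},\tau_{n-1},x_n,\tau_n)\subseteq\mathbf Y$. Write $\mathrm{err}(g)$ for its sequence of error indicators, and $e(g)$ and $u(g)$ for its probabilities of an error and of an uncertain prediction. For ergodic $\mu$ put
$$\mathbf T_\mu(\delta):=\inf\bigl\{u(g):\ e(g)=\delta,\ \ I(\mathrm{err}(g))\le I(\mu)\bigr\}.\tag{2}$$

**Theorem 1** *For every $\delta\in(0,1)$ there is a region predictor that:*

*(a) is exact at all levels;*

*(b) is universal for the power distributions;*

*(c) for every stationary $\mu$, is well-calibrated for $\mu$ and $\delta$, and is optimal for $\mu$ and $\delta$ in the class of predictors exact at level $\delta$.*

*If $\mu$ is ergodic, this predictor satisfies $u_n\to\mathbf T_\mu(\delta)$ a.s. at level $\delta$.*

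**Theorem 2** *Let $k_n$ be a non-decreasing sequence of non-negative integers. A $(k_n)$-exact region predictor that is universal for the stationary processes exists if and only if $k_n=o(n)$.*

Each theorem contains Theorem 1 of Vovk (2004). Theorem 2 also shows that the restriction on competitors in Theorem 1(c) cannot in general be dropped. The predictors are built in §3. In §4 the theorems are reduced to a list of propositions, which are proved in §5.

**Remark** Formula (2) can sometimes be evaluated by hand. Let the objects be constant and the labels binary. Given a uniformly random phase, let the labels be independent, with the probability of $0$ alternating between $0.1$ and $0.2$. Then $I(\mu)=h(0.15)-\frac12h(0.1)-\frac12h(0.2)$. Take $\delta=0.05$. A rule whose error probabilities in the two phases are $\delta+x$ and $\delta-x$ has
$$u(g)\ge0.625-2.5x,\qquad I(\mathrm{err}(g))\ge h(\delta)-\tfrac12h(\delta+x)-\tfrac12h(\delta-x).$$
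Both bounds are attained by choosing independently between $\{1\}$ and $\mathbf Y$, with probabilities depending on the phase. Thus $\mathbf T_\mu(\delta)\approx0.55$. The unconstrained optimum is $0.5$, and the best rule that ignores the past gives $2/3$.

## 3. Construction of the Region Predictors

Both predictors use a TCM while the data look exchangeable, and an aggregate of experts otherwise. They differ in their experts, and the second also needs a correction.

### 3.1 Preliminaries

We regard $\mathbf X$ as a Borel subset of $[0,1]$. Let $[x]_d$ be the cell containing $x$ in the dyadic partition of $[0,1]$ into $2^d$ intervals. Put $[(x,y)]_d:=([x]_d,y)$, and let $W_d$ be the finite set of pairs of a cell and a label. Each $\tau_n$ is split into independent uniform components, and different parts of a construction use different components.

Our predictors output *p-values* $p_n(y)\in[0,1]$, with $\Gamma_n^\delta:=\{y:p_n(y)>\delta\}$. We write $p_n:=p_n(y_n)$. The *coin* gives all labels the same fresh uniform p-value; at level $\delta$ it outputs $\emptyset$ with probability $\delta$ and $\mathbf Y$ otherwise.

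A rule, whether it outputs sets or p-values, has *depth $d$* if its output at trial $n$ is a fixed function of
$$[z_{n-d}]_d,\dots,[z_{n-1}]_d,\ [x_n]_d,\ [\tau_{n-d}]_d,\dots,[\tau_n]_d.$$
When run as a predictor, such a rule uses the coin for the first $d$ trials.

Time is divided into *epochs*, and epoch $r$ consists of $r$ *blocks* of $r$ trials each. Let $b(n)$ be the number of trials preceding the block that contains $n$, so that $b(n)/n\to1$. A predictor is *blockwise uniform* if, under every exchangeable process, its p-values $p_n$ in each block are independent and uniform given all examples and random numbers of the earlier blocks. Such a predictor is exact.

We use the following known facts.

**Proposition 3** *The Nearest Neighbours TCM is universal for the power distributions (Vovk, 2004). Its p-values $p_1,\dots,p_N$ are independent and uniform whenever $z_1,\dots,z_N$ are exchangeable (Vovk, 2002; Vovk et al., 2005, Chapter 8).*

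The *restarted TCM* runs this TCM afresh in each block. It is blockwise uniform.

### 3.2 Aggregation

A *pool* is a countable set of pairs $(G,N)$, where $G$ is a predictor for $N$ trials. A *loss* is a convex function $\ell$, with values in some interval $[0,c]$, of the frequencies $V=(V^\delta)_\delta$ on a stretch of trials.

Each pair $(G,N)$ gives $N$ *experts*, indexed by a residue $\sigma$ modulo $N$. Within a block, expert $(G,N,\sigma)$ runs $G$ afresh on every interval $\{i+1,\dots,i+N\}$ with $i\equiv\sigma$ that lies in the block. At the remaining trials it uses the coin.

Enumerate the experts. At the start of each block of epoch $r$, the *aggregate* draws one of the first $r$ experts and follows it for that block. The probabilities are proportional to $\exp(-c^{-1}\sqrt{8\ln r/r}\,L)$, where $L$ is the sum of the expert's losses on the earlier blocks of the epoch.

**Proposition 4** *Under every ergodic $\mu$, the aggregate satisfies*
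$$\limsup_{n\to\infty}\ell(V_n)\le\inf_{(G,N)}\mathbb E\,\ell(V_N(G))\quad\text{a.s.}$$
*If, for every pair in the pool, $G$ has independent uniform p-values whenever its $N$ examples are exchangeable, then the aggregate is blockwise uniform.*

The *first aggregate* depends on the level $\delta$ in Theorem 1. Its loss is
$$\ell_1(V):=u+\frac2\delta(e-\delta)^+,\qquad (e,u,v)=V^\delta.$$
For each $d$ and $N$, consider the predictors for $N$ trials that output one set per trial, see the data only through $[\cdot]_d$, and have independent Bernoulli$(\delta)$ errors under every exchangeable distribution on $W_d^N$. Each has a finite table giving the probability of each sequence of sets for each element of $W_d^N$. Choose countably many whose tables are dense among all these tables. The *first pool* consists of the chosen predictors for all $d$ and $N$.

We give these predictors p-values by putting $p_n(y):=\delta\theta_n$ for excluded labels and $p_n(y):=\delta+(1-\delta)\theta_n$ for included ones, with fresh uniform $\theta_n$. By Proposition 4, the first aggregate is blockwise uniform.

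The pool of the *second aggregate* consists of all finite-depth rules with rational p-values, paired with all horizons $N$. With $\delta_1,\delta_2,\dots$ enumerating the rationals in $(0,1)$, its loss is
$$\ell_2(V):=\sum_{a\ge1}2^{-a}\Lambda_{\delta_a}(V^{\delta_a}),\qquad \Lambda_\delta(e,u,v):=2|e-\delta|+\delta\Bigl(u+\frac{1-v}{2|\mathbf Y|}\Bigr).$$

### 3.3 The Alarm and the First Predictor

Fix $k_n=o(n)$; for Theorem 1 take $k_n=0$. Choose integers $2\le M_n\uparrow\infty$, constant on blocks, and $n_0\ge1$ such that
$$2M_n\exp\Bigl(-\frac{b(n)}{32M_n^4}\Bigr)\le\frac1{8n^3L_n}\quad\text{whenever }b(n)\ge n_0,\qquad L_n:=M_n^{k_n+1}\sum_{i\le k_n}\binom ni.\tag{3}$$
Such a choice exists. Indeed, $t_n:=k_n+1+\ln n+\ln\sum_{i\le k_n}\binom ni$ is $o(n)$, and it suffices to have $M_n^5t_n=o(n)$ and $n_0$ large.

Consider all functions
$$\mathbb I\{([z_1]_d,\dots,[z_m]_d)=w\}-\mathbb I\{([z_1]_d,\dots,[z_m]_d)=w'\},$$
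where the word $w'$ is a rearrangement of $w$. List them as $\psi_1,\psi_2,\dots$, with repetitions if necessary, so that $\psi_a$ depends only on $z_1,\dots,z_a$. Let $b=b(n)$ and $M=M_n$. The block containing $n$ has an *alarm* if $b\ge n_0$ and
$$\max_{a\le M}\Bigl|\sum_{i=0}^{b-a}\psi_a(z_{i+1},\dots,z_{i+a})\Bigr|\ge\frac bM.\tag{4}$$

**Proposition 5** *If $z_1,\dots,z_{b(n)}$ are exchangeable, the block containing $n$ has an alarm with probability at most $1/(8n^3L_n)$. Under a power distribution, almost surely only finitely many blocks have an alarm. Under any other ergodic process, almost surely all but finitely many do.*

The *first predictor* follows the first aggregate in blocks with an alarm, and the restarted TCM in the other blocks. The aggregate keeps running in the background when it is not followed.

### 3.4 Compensation and the Second Predictor

Define tentative p-values $\tilde p_n(y)$ in the same way, using the second aggregate. The *second predictor* outputs
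$$p_n(y):=\frac{s_n(y)+\theta_n}{M_n},\qquad s_n(y)\in\{0,\dots,M_n-1\},$$
where the uniform numbers $\theta_n$ are used nowhere else. Write $s_n:=s_n(y_n)$.

At the first trial draw an integer $J$ with $\mathbb P(J\ge j)=1/j$, $j\ge1$. Let trial $n$ belong to the $j$th block. If $J<j$, put
$$s_n(y):=\min(\lfloor M_n\tilde p_n(y)\rfloor,\,M_n-1).$$
If $J\ge j$, the trial is used to cancel the bias arising when $J<j$. This is done by the following recursion in $n$.

For a multiset $B$ of $n$ examples, let $\mathbb P_B$ and $\mathbb E_B$ refer to a uniformly random ordering of $B$, with independent random numbers. The group $\prod_{l\le n}\mathbb Z_{M_l}$ has characters $\chi_\omega(t)=\exp(2\pi\mathrm i\sum_l\omega_lt_l/M_l)$. Let $\Omega_n$ be the set of $\omega$ with $\omega_n\ne0$ and at most $k_n$ other non-zero coordinates, so that $|\Omega_n|\le L_n$. Put
$$c_\omega:=\mathbb E_B\bigl[\overline{\chi_\omega(s_1,\dots,s_n)}\,\mathbb I\{J<j\}\bigr],\qquad \phi_n:=\sum_{\omega\in\Omega_n}c_\omega\chi_\omega,$$
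$$\rho_n(t_1,\dots,t_{n-1}):=\mathbb P_B(J\ge j,\ s_1=t_1,\dots,s_{n-1}=t_{n-1})\prod_{l<n}M_l.$$
When $J\ge j$, take $B$ to consist of $z_1,\dots,z_{n-1},(x_n,y)$, and let $s_n(y)=t$ with probability
$$\frac1{M_n}\Bigl(1-\frac{\phi_n(s_1,\dots,s_{n-1},t)}{\rho_n(s_1,\dots,s_{n-1})}\Bigr).\tag{5}$$

**Proposition 6** *Formula (5) defines a probability distribution, and the second predictor is $(k_n)$-exact.*

## 4. Fine Details of Prediction under Stationarity

Let $\mu$ be ergodic. Let $Q_n$ be the conditional distribution of $y_n$ given $x_n$ and all $z_i$, $-\infty<i<n$. Put $f_n:=\max_yQ_n(y)$, and let $\hat y_n$ be the first label attaining the maximum. Set $\alpha_n(y):=-f_n$ if $y=\hat y_n$, and $\alpha_n(y):=f_n$ otherwise. With $F$ denoting the law of $\alpha_0(y_0)$, the *oracle* has p-values
$$p_n^*(y):=F\bigl((\alpha_n(y),\infty)\bigr)+\tau_nF\bigl(\{\alpha_n(y)\}\bigr).$$
This is the threshold rule of Chow (1970) and Vovk (2004), applied given the infinite past.

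The variable $p_n^*(y_n)$ is uniform, so at level $\delta$ the oracle is a stationary rule with error probability $\delta$. Let $\mathbf S(\delta)$ and $\mathbf C(\delta)$ be its probabilities of an uncertain and of an empty prediction. A predictor *attains the curves* if, for each $\delta$, $V_n^\delta\to(\delta,\mathbf S(\delta),\mathbf C(\delta))$ a.s.

The next two propositions give lower bounds.

**Proposition 7** *Let $\mu$ be ergodic. For every region predictor, every $\delta$, and $\kappa\in\{0,1/|\mathbf Y|\}$,*
$$\liminf_{n\to\infty}\Bigl(u_n-\mathbf S(\delta)-\kappa\bigl(v_n-\mathbf C(\delta)\bigr)+\frac{(e_n-\delta)^+}\delta\Bigr)\ge0\quad\text{a.s.}\tag{6}$$
*The functions $\mathbf S$ and $\mathbf C$ are continuous on $(0,1)$. Moreover, $\mathbf S(\delta)\le\mathbf T_\mu(\delta)$, with equality if $I(\mu)=0$ or $I(\mu)\ge h(\delta)$.*

**Proposition 8** *Let $\mu$ be ergodic. Every region predictor that is exact at level $\delta$ satisfies*
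$$\liminf_{n\to\infty}\Bigl(u_n+\frac{(e_n-\delta)^+}\delta\Bigr)\ge\mathbf T_\mu(\delta)\quad\text{a.s.}\tag{7}$$

Both bounds can be attained.

**Proposition 9** *If $\mu$ is ergodic and $I(\mu)>0$, the infimum of $\mathbb E\,\ell_1(V_N(G))$ over the first pool is at most $\mathbf T_\mu(\delta)$.*

**Proposition 10** *The restarted TCM attains the curves under every power distribution. The second aggregate attains them under every ergodic process.*

The last proposition gives the "only if" part of Theorem 2.

**Proposition 11** *Let $k_n$ be non-decreasing with $\limsup k_n/n>0$, and let $\delta<1/4$. There is a stationary two-state Markov chain $\mu$ such that no predictor that is $(k_n)$-exact at level $\delta$ is both well-calibrated and optimal for $\mu$ and $\delta$.*

We now derive the theorems. A predictor attaining the curves is universal for $\{\mu\}$. Indeed, (6) with $\kappa=0$ shows that it is optimal. An optimal competitor therefore has $\limsup u_n^\dagger\le\mathbf S(\delta)$. If the competitor is also well-calibrated, (6) with $\kappa=1/|\mathbf Y|$ gives $\limsup v_n^\dagger\le\mathbf C(\delta)$.

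The first predictor chooses between two blockwise uniform predictors using only earlier blocks, so it is exact. Under a power distribution it eventually coincides with the restarted TCM. This gives Theorem 1(b), and $u_n\to\mathbf S(\delta)=\mathbf T_\mu(\delta)$. Under any other ergodic process it eventually coincides with the first aggregate, and Propositions 4 and 9 give
$$\limsup_{n\to\infty}\bigl(u_n+2(e_n-\delta)^+/\delta\bigr)\le\mathbf T_\mu(\delta)\quad\text{a.s.}$$
Comparison with (7) yields $(e_n-\delta)^+\to0$ and $u_n\to\mathbf T_\mu(\delta)$. Applying (7) to the competitors proves Theorem 1(c) for ergodic $\mu$.

Since $J$ is finite and $M_n\to\infty$, for each small $\eta>0$ the second predictor's region at level $\delta$ eventually lies between the tentative regions at levels $\delta\pm\eta$. By Propositions 5 and 10 and the continuity of the curves, it attains the curves under every ergodic process. With Proposition 6, this proves the "if" part of Theorem 2 for ergodic processes.

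Finally, every stationary process is a mixture of ergodic ones. Fix $\delta$ and a competitor. For Theorem 2, consider the event that $V_n^\delta$ converges to some $(\delta,u,v)$ and that the competitor satisfies both inequalities (6) with $u,v$ in place of $\mathbf S(\delta),\mathbf C(\delta)$. This event does not refer to the process. It has probability one under each ergodic process, and hence under each stationary one. The comparisons made above apply on this event. For Theorem 1(c), use the event that $\limsup e_n\le\delta$, that $u_n$ has a limit $u$, and that the exact competitor satisfies (7) with $u$ in place of $\mathbf T_\mu(\delta)$.

## 5. Proofs

If $\mu$ is ergodic, so is the sequence $(z_n,\tau_n)$, and so is every stationary function of it. We write $\mathcal F_n$ for the $\sigma$-algebra generated by $x_n$, the $z_i$ with $i<n$, and the $\tau_i$ with $i\le n$. The standard facts of information theory used below can be found in Cover and Thomas (2006).

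### 5.1 Proof of Proposition 4

Let $n$ be the end of an epoch. The *weighted loss* is the sum, over the blocks up to $n$, of block length times block loss. By convexity, $n\ell(V_n)$ is at most the weighted loss of the drawn experts.

Given the examples and the experts' random numbers, the draws are independent. By Kolmogorov's strong law, this weighted loss differs from its conditional mean by $o(n)$ a.s.

Exponential weighting with $r$ experts, $r$ rounds and losses in $[0,c]$ has regret at most $c\sqrt{(r/2)\ln r}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Epoch $r$ has $r^2$ trials and so contributes $o(r^2)$ to the weighted regret. Hence $n\ell(V_n)$ exceeds the weighted loss of any fixed expert by at most $o(n)$.

Fix $(G,N)$, and let $\xi_i\ge0$ be the loss of $G$ run on $\{i+1,\dots,i+N\}$. Expert $(G,N,\sigma)$ has fewer than $2N$ trials per block outside its runs. Convexity therefore gives
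$$n\ell(V_n)\le N\sum_{0\le i<n,\ i\equiv\sigma}\xi_i+o(n).$$
Average over $\sigma$ and apply the ergodic theorem to $(\xi_i)$. This proves the bound along the ends of epochs. It extends to all $n$ because $\ell$ is bounded and convex and the last epoch has $o(n)$ trials.

For the second statement, condition on the drawn expert and on everything preceding a run of $G$. The examples of the run remain exchangeable, so its p-values are conditionally independent and uniform. The p-values of the coin are conditionally uniform as well. ∎

### 5.2 Proof of Proposition 5

Under a random ordering of a fixed multiset, each sum in (4) has mean zero. Swapping two examples changes it by at most $4M$. Following Maurey (1979), reveal the ordering one example at a time. The continuations of two choices of the next example can be matched by a single swap, so the Doob martingale has increments bounded by $4M$. Azuma's inequality and the union bound show that (4) has probability at most $2M\exp(-b/(32M^4))$. The first claim now follows from (3), and the second from the Borel–Cantelli lemma.

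By de Finetti's theorem, an ergodic exchangeable process is a power distribution. So under any other ergodic process some $\psi_a$ has non-zero mean. By the ergodic theorem, the absolute value of the corresponding sum grows linearly in $b$, whereas $b/M=o(b)$. ∎

### 5.3 Proof of Proposition 6

The function $\phi_n$ is real because $\Omega_n=-\Omega_n$. It sums to zero over its last argument because $\omega_n\ne0$ for $\omega\in\Omega_n$. We show by induction that
$$\rho_n>0,\qquad|\phi_n|/\rho_n\le1/(4n^2),\tag{8}$$
which makes (5) a probability distribution.

On $\{J\ge j\}$ all earlier symbols were drawn by (5). The induction hypothesis gives
$$\rho_n\ge\frac1j\prod_{l<n}\Bigl(1-\frac1{4l^2}\Bigr)\ge\frac1{2n}.$$

Next consider the event that $J<j$ and block $j$ has no alarm. This event and $s_1,\dots,s_{b(n)}$ are determined by the earlier blocks. Given those blocks, the remaining examples of $B$ are in random order under $\mathbb P_B$. By Proposition 3, on this event $s_{b(n)+1},\dots,s_n$ are conditionally independent and uniform. The event therefore contributes nothing to $c_\omega$.

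Thus $|c_\omega|$ is at most the probability of an alarm. Proposition 5 gives $|\phi_n|\le1/(8n^3)$, and (8) follows.

Under $\mathbb P_B$, the law of $(s_1,\dots,s_n)$ restricted to $\{J\ge j\}$ has density $\rho_n-\phi_n$ with respect to the uniform distribution. Since $\rho_n$ does not depend on the last coordinate, the Fourier coefficient of this density at $\omega\in\Omega_n$ is $-c_\omega$. Adding the contribution of $\{J<j\}$ gives
$$\mathbb E_B\,\overline{\chi_\omega(s_1,\dots,s_n)}=0\qquad(\omega\in\Omega_n).$$
Averaging over $B$ gives the same identity under every exchangeable process. By Fourier inversion, $s_n$ is uniform and independent of any $k_n$ earlier symbols. Hence $p_n$ is uniform and independent of any $k_n$ earlier p-values. ∎

### 5.4 Proof of Proposition 7

Let $t:=\inf\{a:F((a,\infty))\le\delta\}$. At level $\delta$ the oracle includes the labels with $\alpha_n(y)<t$ and excludes those with $\alpha_n(y)>t$. We have $F([t,\infty))\ge\delta$. Also $t$ lies in the support of $F$, so $|t|\ge1/|\mathbf Y|$.

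For $\lambda\ge0$, define the cost of $A\subseteq\mathbf Y$ at trial $n$ as
$$\lambda(1-Q_n(A))+\mathbb I\{|A|>1\}-\kappa\,\mathbb I\{A=\emptyset\}.$$
Its minimum is $m_n:=\min\{1,\lambda(1-f_n),\lambda-\kappa\}$, the three terms being the costs of $\mathbf Y$, $\{\hat y_n\}$ and $\emptyset$. We claim that the oracle attains this minimum for some $\lambda\in[0,1/\delta]$.

- Suppose $t>0$. Then $\delta\le F([t,\infty))=\mathbb E[(1-f_0)\mathbb I\{f_0\ge t\}]\le1-t$. Take $\lambda:=1/(1-t)$. The oracle outputs either $\{\hat y_n\}$, in which case $f_n\ge t$, or $\mathbf Y$, in which case $f_n\le t$. Its choice is the cheaper of the two. The empty set is no cheaper than $\{\hat y_n\}$, since $\lambda f_n\ge\kappa$.
- Suppose $t<0$. Take $\lambda:=\kappa/|t|\le1$. The oracle outputs either $\{\hat y_n\}$, in which case $f_n\ge|t|$, or $\emptyset$, in which case $f_n\le|t|$. Again its choice is the cheaper of the two, and $\mathbf Y$ is no cheaper than $\{\hat y_n\}$.

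Consequently $\mathbb Em_0=\lambda\delta+\mathbf S(\delta)-\kappa\mathbf C(\delta)$.

For any predictor, $\mathbb E(\mathrm{err}_n^\delta\mid\mathcal F_n)=1-Q_n(\Gamma_n^\delta)$. The martingale strong law and the ergodic theorem give $\liminf(\lambda e_n+u_n-\kappa v_n)\ge\mathbb Em_0$ a.s. This implies (6).

Taking expectations instead shows that the probabilities $(e,u,v)$ of any stationary rule satisfy
$$\mathbf S(\delta)-u+\kappa\bigl(v-\mathbf C(\delta)\bigr)\le(e-\delta)^+/\delta.$$
Apply this with $\kappa=1/|\mathbf Y|$ to the oracle at a level $\delta'>\delta$. Both $\mathbf S(\delta)-\mathbf S(\delta')$ and $\mathbf C(\delta')-\mathbf C(\delta)$ are non-negative, so both curves are locally Lipschitz.

With $\kappa=0$ the same inequality gives $\mathbf S(\delta)\le\mathbf T_\mu(\delta)$. Equality holds whenever the oracle is feasible in (2). If $I(\mu)=0$, it is feasible because its errors are IID. If $I(\mu)\ge h(\delta)$, it is feasible because their redundancy is at most $h(\delta)$. ∎

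### 5.5 Proof of Proposition 8

We need two lemmas. The first adjusts the error probability of a rule.

**Lemma 12** *For every stationary rule $g$ and $\xi\in(0,1)$ there is a stationary rule $g'$ with*
$$e(g')=\delta,\qquad u(g')\le u(g)+\frac{(e(g)-\delta)^+}\delta+\xi,\qquad I(\mathrm{err}(g'))\le(1-\xi)I(\mathrm{err}(g)).$$

**Proof** If $e(g)>\delta$, replace each prediction independently by $\mathbf Y$ with probability $1-\delta/e(g)$. If $e(g)<\delta$, replace it by $\emptyset$ with probability $(\delta-e(g))/(1-e(g))$. The new error sequence $\varepsilon$ has mean $\delta$. It is the image of the old one under a memoryless channel, so by (1) and the data processing inequality its redundancy is no greater.

Now replace each prediction independently by that of the coin with probability $\xi$. Let $\varepsilon'$ be the resulting errors. In $\bar H(\varepsilon')=H(\varepsilon'_0\mid\varepsilon'_i,\ i<0)$, condition further on the past of $\varepsilon$, on all earlier replacements, and on whether trial $0$ is replaced. This gives $\bar H(\varepsilon')\ge(1-\xi)\bar H(\varepsilon)+\xi h(\delta)$, that is, $I(\varepsilon')\le(1-\xi)I(\varepsilon)$. ∎

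A *causal extension* of $\mu$ is a stationary sequence $(z_n,A_n)_{n\in\mathbb Z}$, with $A_n\subseteq\mathbf Y$, such that $z=(z_n)$ has law $\mu$ and the conditional law of $(A_i)_{i\le0}$ given $z$ depends only on $x_0$ and $(z_i)_{i<0}$. Its errors are $\varepsilon_n:=\mathbb I\{y_n\notin A_n\}$.

**Lemma 13** *For every causal extension and $\eta>0$ there is a stationary rule $g$ with the same probabilities of an error and of an uncertain prediction, and with $I(\mathrm{err}(g))\le I(\varepsilon)+\eta$.*

**Proof** By causality, the conditional law of $A_n$ given $z$ and $A_1,\dots,A_{n-1}$ involves $z$ only through $x_n$ and $(z_i)_{i<n}$. So $A_1,A_2,\dots$ can be simulated on-line from the infinite past and fresh random numbers.

Mark each trial independently with probability $\zeta>0$, and restart this simulation, suitably shifted, at every mark. This defines a stationary rule $g$; let $\varepsilon'$ be its errors. Given $z$ and the marks, the stretches between marks are independent, and each has the conditional law of the corresponding stretch of $(A_n)$. Hence the two probabilities are preserved. Moreover, for each $l$, the law of $(z,\varepsilon'_1,\dots,\varepsilon'_l)$ tends in total variation to that of $(z,\varepsilon_1,\dots,\varepsilon_l)$ as $\zeta\to0$.

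It remains to show that $\liminf_{\zeta\to0}\bar H(\varepsilon')\ge\bar H(\varepsilon)$. Write $a_1^l:=(a_1,\dots,a_l)$. For jointly stationary finite-valued sequences, put $\bar H(a\mid b):=\lim_lH(a_1^l\mid b_1^l)/l$. By subadditivity this limit is also the infimum.

Let $w_n:=[z_n]_d$ and $H_*:=\inf_lH(\varepsilon_1^l\mid z)/l$. Conditioning on $z$ and the marks, and adding over the stretches, gives $\bar H(\varepsilon'\mid w)\ge H_*$. The convergence of finite-dimensional laws and the representation as an infimum give $\limsup_{\zeta\to0}\bar H(w\mid\varepsilon')\le\bar H(w\mid\varepsilon)$. The identity
$$\bar H(a)=\bar H(w)-\bar H(w\mid a)+\bar H(a\mid w),$$
used for $a=\varepsilon'$ and $a=\varepsilon$, now yields
$$\liminf_{\zeta\to0}\bar H(\varepsilon')\ge\bar H(\varepsilon)-\bar H(\varepsilon\mid w)+H_*.$$

Cutting a long interval into pieces of length $l$ shows that $\bar H(\varepsilon\mid w)\le H(\varepsilon_1^l\mid w_{-d}^{\,l+d})/l$. By martingale convergence, the right-hand side tends to $H(\varepsilon_1^l\mid z)/l$ as $d\to\infty$. Therefore $\limsup_{d\to\infty}\bar H(\varepsilon\mid w)\le H_*$, which completes the proof. ∎

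We turn to the proposition. If $I(\mu)$ is $0$ or $\infty$, it follows from Proposition 7, so assume $0<I(\mu)<\infty$.

Put $A_n:=\Gamma_n^\delta$ for $n\ge1$ and $A_n:=\mathbf Y$ for $n\le0$. Let $\nu_n$ be the empirical distribution of the first $n$ shifts of $(z_i,A_i)_{i\in\mathbb Z}$. It is a measure on the compact metrizable space $([0,1]\times\mathbf Y\times2^{\mathbf Y})^{\mathbb Z}$. Almost surely, every weak limit point $\nu$ of $(\nu_n)$ is stationary and has $z$-marginal $\mu$. We show that, almost surely, every such $\nu$ has two further properties.

*It is a causal extension.* Let $\varphi$ be the indicator of a cylinder in $(A_i)_{i\le0}$. Let $\psi$ range over a countable uniformly dense set of continuous functions of $z$, each depending on finitely many coordinates. Put $\bar\psi:=\mathbb E_\mu(\psi\mid x_0,(z_i)_{i<0})$.

The value of $\varphi\cdot(\psi-\bar\psi)$ at the $i$th shift is bounded and has conditional mean zero given $\mathcal F_i$. It is $\mathcal F_{i+r}$-measurable for some fixed $r$. The martingale strong law, applied in each residue class modulo $r$, gives
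$$\int\varphi\cdot(\psi-\bar\psi)\,d\nu_n\to0\quad\text{a.s.}$$
To pass to $\nu$, approximate $\bar\psi$ in $L^1(\mu)$ by continuous functions $\psi^{(k)}$. By the ergodic theorem, $\int|\bar\psi-\psi^{(k)}|\,d\nu_n\to\int|\bar\psi-\psi^{(k)}|\,d\mu$ a.s. for every $k$. Hence $\int\varphi\cdot(\psi-\bar\psi)\,d\nu=0$. Only countably many null sets have been excluded. By the density of the functions $\psi$, $\mathbb E_\nu(\varphi\mid z)$ is a function of $x_0$ and $(z_i)_{i<0}$, as required.

*Its errors have redundancy at most $I(\mu)$.* Let $R$ be the law of independent Bernoulli$(\delta)$ variables. Let $q$ be a distribution on $\{0,1\}^m$ with positive rational values. For a residue $\sigma$ modulo $m$ put
$$U_n:=\prod_{0\le i\le n-m,\ i\equiv\sigma}\frac qR\bigl(\mathrm{err}_{i+1}^\delta,\dots,\mathrm{err}_{i+m}^\delta\bigr).$$
By exactness, $U_n$ has mean $1$ under the power distribution $\mu_1^\infty$.

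Since $I(\mu)<\infty$, the density $Z_n:=d\mu_n/d\mu_1^n$ exists, and $\mathbb E_\mu(U_n/Z_n)\le1$. By Markov's inequality and the Borel–Cantelli lemma, $U_n\le n^2Z_n$ eventually, almost surely under $\mu$. The ergodic theorem for densities (Barron, 1985) states that $n^{-1}\ln Z_n\to I(\mu)$ a.s. for ergodic $\mu$ having these densities. Take logarithms, sum over $\sigma$, and pass to the limit:
$$\mathbb E_\nu\ln\frac qR(\varepsilon_1^m)\le mI(\mu).$$
Letting $q$ tend to the law of $\varepsilon_1^m$ shows that the divergence of this law from $R$ is at most $mI(\mu)$. Its divergence from the product of its own marginals is no larger. Thus $I(\varepsilon)\le I(\mu)$.

Now choose $\nu$ along a subsequence realizing the lower limit in (7). Let $e$ and $u$ be its probabilities of an error and of an uncertain prediction, so that the lower limit equals $u+(e-\delta)^+/\delta$. Given $\xi\in(0,1)$, choose $\eta>0$ with $(1-\xi)(I(\mu)+\eta)\le I(\mu)$. Lemma 13 followed by Lemma 12 produces a rule feasible in (2). Hence $\mathbf T_\mu(\delta)\le u+(e-\delta)^+/\delta+\xi$, and $\xi$ is arbitrary. ∎

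### 5.6 Proof of Proposition 9

The plan is to follow a nearly optimal rule only while the data carry enough evidence against exchangeability, and then to remove the small remaining bias.

*The rule.* Fix a small $\xi>0$. By (2), Lemma 12 and $I(\mu)>0$, some stationary rule has error probability $\delta$, probability of an uncertain prediction at most $\mathbf T_\mu(\delta)+2\xi$, and error redundancy strictly below $I(\mu)$.

Approximate it in probability by rules $g$ of depth $d\to\infty$. The entropy rates of the errors converge, since two jointly stationary binary sequences that disagree with probability $\zeta$ have entropy rates within $h(\zeta)$. For $w_n:=[z_n]_d$ we have $I(w)\uparrow I(\mu)$, by interchanging the suprema over $d$ and $n$ in (1). So we can fix $d$ and $g$ such that
$$u(g)+\frac2\delta(e(g)-\delta)^+\le\mathbf T_\mu(\delta)+3\xi\tag{9}$$
and
$$0\le D_g:=-\bar H(\mathrm{err}(g))-e(g)\ln\delta-(1-e(g))\ln(1-\delta)<I(w).$$
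Write $\mu(\cdot)$ for the probabilities of words of $w$, and $\nu(\cdot)$ for those of words of $\mathrm{err}(g)$ under $\mu$. Let $\hat P(\cdot)$ be the largest probability of a word under an IID law on $W_d$. Let $R$ be as in §5.5.

*A tentative predictor.* Let $N$ be large and $m:=\lceil\xi N\rceil\ge d$. Use the coin for the first $m$ trials. At each later trial $j+1$, follow $g$ provided that the errors $\varepsilon_i$ made so far satisfy
$$\nu(\varepsilon_{m+1}^j)>0,\qquad\frac{\mu(w_1^j)}{\hat P(w_1^j)}\cdot\frac{R(\varepsilon_{m+1}^j)}{\nu(\varepsilon_{m+1}^j)}\ge\exp\sqrt N.\tag{10}$$
Empty words have probability $1$. From the first failure of (10) onwards, use the coin.

Under $\mu$, evaluate the ratio in (10) on the errors of $g$. By the Shannon–McMillan–Breiman theorem and the ergodic theorem, its logarithm is $jI(w)-(j-m)D_g$ up to a remainder whose maximum over $m\le j\le N$ is $o(N)$ in probability. (For the second factor, use stationarity to move the starting point from $m+1$ to $1$.) The main term is at least $\xi NI(w)$. So, with probability tending to one, $g$ is followed at all trials $m+1,\dots,N$.

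*Its bias.* For a multiset $B$ of $n=j+1\le N$ elements of $W_d$ and a word $\varepsilon\in\{0,1\}^j$, put
$$\Delta(B,\varepsilon):=\mathbb E_B\bigl[(\mathrm{err}_n-\delta)\,\mathbb I\{\mathrm{err}_1^j=\varepsilon\}\bigr].$$
The event that the coin is used at trial $n$ contributes zero. So $|\Delta(B,\varepsilon)|$ is at most the $\mathbb P_B$-probability that $\mathrm{err}_1^j=\varepsilon$ and $g$ is followed at trial $n$. This probability vanishes unless $j\ge m$ and $\nu(\varepsilon_{m+1}^j)>0$.

Given $B$, the word $w_1^j$ determines $w_n$. The standard lower bound on the size of a type class therefore gives
$$\mathbb P_B(w_1^j)\le(n+1)^{|W_d|}\hat P(w_1^n)\le(N+1)^{|W_d|}\hat P(w_1^j)$$
for every word compatible with $B$.

Let $K(\cdot\mid w_1^j)$ be the law of the errors of $g$ at trials $m+1,\dots,j$ given the data. Then $\sum_{w_1^j}\mu(w_1^j)K(\cdot\mid w_1^j)=\nu(\cdot)$. Summing over the words $w_1^j$ that satisfy (10), we get
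$$|\Delta(B,\varepsilon)|\le(N+1)^{|W_d|}R(\varepsilon_1^m)\sum\hat P(w_1^j)K(\varepsilon_{m+1}^j\mid w_1^j)\le(N+1)^{|W_d|}\exp(-\sqrt N)\,R(\varepsilon).$$
For large $N$, therefore,
$$|\Delta(B,\varepsilon)|\le\frac{\delta(1-\delta)}{4N^2}R(\varepsilon).\tag{11}$$

*Removing the bias.* Let $G$ be the tentative predictor with probability $1-1/N$, and the following compensator with probability $1/N$. At trial $n$ the compensator excludes label $y$ with probability
$$\delta-(N-1)\frac{\Delta(B,\varepsilon)}{\rho(B,\varepsilon)}.\tag{12}$$
Here $B$ consists of $w_1,\dots,w_{n-1},([x_n]_d,y)$, the word $\varepsilon$ lists the compensator's earlier errors, and $\rho(B,\varepsilon)$ is the $\mathbb P_B$-probability that it makes those errors.

We check by induction that (12) is within $\delta(1-\delta)/(2N)$ of $\delta$. If this holds before trial $n$, then
$$\rho(B,\varepsilon)\ge\Bigl(1-\frac1{2N}\Bigr)^NR(\varepsilon)\ge\frac{R(\varepsilon)}2,$$
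and (11) gives the claim at trial $n$. Thus the compensator is well defined.

The bias of $G$ is $(1-1/N)\Delta-(N-1)\Delta/N=0$ for all $B$ and $\varepsilon$. Averaging over $B$ shows that $G$ has independent Bernoulli$(\delta)$ errors under every exchangeable distribution on $W_d^N$.

Under $\mu$, with probability tending to one, $G$ agrees with $g$ after trial $m$. By (9) and the ergodic theorem,
$$\limsup_{N\to\infty}\mathbb E\,\ell_1(V_N(G))\le\mathbf T_\mu(\delta)+(4+2/\delta)\xi.$$
The expected loss is a continuous function of the table of $G$, so members of the first pool come arbitrarily close to it. Let $\xi\to0$. ∎

### 5.7 Proof of Proposition 10

Under a power distribution the oracle needs only $x_n$ and $\tau_n$. It is then a region predictor that attains the curves, so it is well-calibrated and optimal. By Proposition 3, the TCM satisfies $e_n\to\delta$, $\limsup u_n\le\mathbf S(\delta)$ and $\liminf v_n\ge\mathbf C(\delta)$ a.s. In view of (6), it attains the curves. Its expected frequencies converge to the same limits by bounded convergence. The blocks of the restarted TCM are independent and their lengths tend to infinity, so Kolmogorov's strong law proves the first claim.

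Now let $\mu$ be ergodic, and put $V_*^\delta:=(\delta,\mathbf S(\delta),\mathbf C(\delta))$. By martingale convergence, the oracle's p-values are limits in probability of those of finite-depth rules with rational values.

Errors, uncertain predictions and empty predictions are determined by comparing $\delta$ with the true label's p-value, the second largest p-value and the largest p-value, respectively. For the oracle, these three variables have distribution functions $\delta$, $1-\mathbf S(\delta)$ and $\mathbf C(\delta)$, which are continuous on $(0,1)$. So the three probabilities of the approximating rules tend to $V_*^\delta$ for every $\delta$. Letting $N\to\infty$ for each rule and applying Proposition 4, we obtain
$$\limsup_{n\to\infty}\ell_2(V_n)\le\ell_2(V_*)\quad\text{a.s.}\tag{13}$$

Let $a_n$ and $a'_n$ be the expressions in (6) for the two values of $\kappa$. Direct substitution gives
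$$\Lambda_\delta(V_n^\delta)-\Lambda_\delta(V_*^\delta)\ge|e_n-\delta|+\frac\delta2(a_n+a'_n).$$
The differences on the left are uniformly bounded, and by (6) each has a non-negative lower limit. So (13) forces each of them, for rational $\delta$, to tend to zero. It follows that $e_n\to\delta$, $a_n\to0$ and $a'_n\to0$, which means that $V_n^\delta\to V_*^\delta$. Monotonicity in $\delta$ and continuity of the curves extend this to all levels. ∎

### 5.8 Proof of Proposition 11

Use one object and two labels, $0$ and $1$. Let $\mu$ be the stationary Markov chain in which label $0$ has probability $1/2$ after $0$, and probability $q:=1/2-\gamma$ after $1$. Here $\gamma>0$ is small enough that $\delta\le q/2$; it will be restricted further below. The stationary probability $p$ of label $1$ lies in $[1/2,1/2+\gamma]$.

Consider the competitor that outputs $\{1\}$ when $y_{n-1}=1$ and $\tau_n\le\delta/(pq)$, and $\mathbf Y$ otherwise. It has $e_n^\dagger\to\delta$ and $u_n^\dagger\to1-\delta/q$.

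Suppose $\Gamma$ is well-calibrated and optimal for $\mu$ and $\delta$. Call an error at trial $i\ge2$ *wasteful* if $(y_{i-1},y_i)\ne(1,0)$. Let $E_n$ be the number of wasteful errors up to trial $n$. Give wasteful errors weight $2$ and other errors weight $1/q$.

A prediction with at most one label omits $0$ or $1$, so its conditional expected weighted error is at least $1$. The martingale strong law gives
$$1-u_n\le\frac{e_n}q-\Bigl(\frac1q-2\Bigr)\frac{E_n}n+o(1)\quad\text{a.s.}$$
Since $\limsup e_n\le\delta$ and $\limsup u_n\le1-\delta/q$, we get $E_n=o(n)$. Of two consecutive errors, at least one is wasteful. Hence
$$X_N:=\sum_{i=1}^N\mathrm{err}^\delta_{N+2i-1}\,\mathrm{err}^\delta_{N+2i}=o(N)\quad\text{a.s. under }\mu.\tag{14}$$

Now suppose also that $\Gamma$ is $(k_n)$-exact at level $\delta$. Fix $c>0$ such that $k_N\ge cN$ for infinitely many $N$, and consider only large $N$ of this kind. Put $\beta:=\min(c,\delta^4)/4$ and $s:=\lfloor\beta N\rfloor$.

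When the labels are fair coin tosses, any $4s$ errors after trial $N$ are independent Bernoulli$(\delta)$ variables. We use the moment method for limited independence (cf. Schmidt et al., 1995). The $2s$th central moment of $X_N$ equals that of a binomial variable with parameters $N$ and $\delta^2$. Integrating Hoeffding's tail bound shows that this moment is at most $2\,s!\,(N/2)^s$. Therefore
$$\mathbb P(X_N\le\delta^2N/2)\le2\Bigl(\frac{2s}{\delta^4N}\Bigr)^s\le4\cdot2^{-\beta N}.$$

On the first $3N$ labels, the likelihood ratio of $\mu$ to fair coin tossing is at most $(1+2\gamma)^{3N}$. Choose $\gamma$ so that $(1+2\gamma)^3<2^\beta$; this choice does not depend on $\Gamma$. The probabilities of $X_N\le\delta^2N/2$ under $\mu$ are then summable over the chosen values of $N$. By the Borel–Cantelli lemma, this contradicts (14). ∎

## 6. Conclusion

Universal well-calibrated prediction extends from IID data to all stationary data, but independence of the errors is no longer free. Its price at level $\delta$ is exactly $\mathbf T_\mu(\delta)-\mathbf S(\delta)$, and nothing more is paid for not knowing $\mu$. The price vanishes for IID processes and for processes with redundancy at least $h(\delta)$, and it is positive for some weakly dependent Markov chains. It disappears for all processes if each error need only be independent of any $o(n)$ earlier ones.

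Our optimality results are asymptotic. We claim no bound on running time, whereas the TCM of Vovk (2004) can process example $n$ in time $O(\log n)$; efficient versions would be of interest. Theorem 1(c) concerns one level chosen in advance, and we do not know whether an exact predictor can attain $\mathbf T_\mu(\delta)$ at all levels at once.

## Appendix A. Notation

| | |
|---|---|
| $V_n^\delta=(e_n,u_n,v_n)$ | frequencies of errors, uncertain predictions and empty predictions |
| $I$, $\bar H$, $h$ | redundancy (1), entropy rate, binary entropy |
| $\mathbf T_\mu$ | best frequency of uncertain predictions for exact predictors, (2) |
| $\mathbf S$, $\mathbf C$ | the oracle's probabilities of uncertain and empty predictions |
| $[\cdot]_d$, $W_d$ | quantization and its alphabet |
| $b(n)$ | number of trials before the block containing $n$ |
| $M_n$, $L_n$ | grid size and bound on the number of characters, (3) |
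| $\mathbb P_B$, $\mathbb E_B$ | probability and expectation under a random ordering of $B$ |
| $R$ | law of independent Bernoulli$(\delta)$ variables |
| $t^+$, $\mathbb I$ | $\max(t,0)$, indicator |
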